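# Trading Precision for Data: Sharp Limits of Binary-Tree Gaussian Processes for Formal Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary-tree Gaussian processes (BTGPs) have piecewise-constant posteriors, which Schön et al. (2024) use to abstract unknown stochastic systems into interval Markov chains. We determine how much data this approach needs under the best encoding, nonnegative kernel weights and sample inputs, all fixed before the noisy outputs are seen. For dynamics in an RKHS ball of any continuous kernel on a compact set, uniform accuracy $\varepsilon$ takes order $\varepsilon^{-2}S\log S$ samples. Here $S$, assumed large, is the number of line segments whose $\Theta(\varepsilon)$-neighborhoods cover the image of the feature map. The published error formula needs at least order $\varepsilon^{-2}S^2$.

We then find what the precision $q$ of the tree is worth on $[0,1]^n$, for $q$ at least logarithmic. For the squared-exponential class, the usual balanced encodings need order $\varepsilon^{-(n+2)}\log(1/\varepsilon)$ samples at every precision. Relabeling cubic cells and choosing the inputs saves a factor of order $\min\{q,\varepsilon^{-1/2}\}$, and no encoding saves more. The same law governs the width of the reachability bounds. With inputs on a uniform grid, at most a logarithm can be saved in uniform error. For root-mean-square error on the grid over a $C^2$ ball, the optimal saving is of order $\min\{\sqrt q,\varepsilon^{-1/2}\}$.

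## 1. Introduction

When a safety-critical system is verified from data, the resulting guarantee is only as tight as the error bound of the learned model. Gaussian process (GP) regression supplies such bounds, but turning a continuous GP into a finite model is expensive. Schön et al. (2024) avoid this cost with the *binary-tree* (BT) *kernel* of Cohen et al. (2022). Each state is encoded as a string of $q$ bits, and the posterior is constant on the states that share a string. These cells become the states of an *interval Markov chain* (IMC).

What this costs in data has remained open. Schön et al. observe that raising the precision $q$ does not reduce the noise term of their error bound. The obstacle could be the bound, the usual encoding, or the BT kernel itself.

In this paper, we separate the three. We allow cells of any shape, trees of any shape, any nonnegative weights and any inputs, provided they do not depend on the observed outputs. Our contributions are as follows.

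- We characterize the optimal sample size, for every continuous kernel on a compact set, by a covering number with line segments (Theorem 1). The existing error formula loses quadratically in this number (Corollary 1).
- We find the exact trade-off between precision and data when the inputs can be chosen, for the squared-exponential class and for Matérn classes with $\nu>1$, $\nu\ne2$ (Theorem 2). An optimal encoding has cubic cells and a closed-form error bound that needs no Gram matrix.
- We show that the trade-off changes for inputs on a grid. In mean square over a $C^2$ ball, precision $q$ is worth a factor $\sqrt q$ until it saturates (Theorem 3).
- We transfer the trade-off of Theorem 2 to infinite-horizon reachability bounds that are tight for all initial states (Theorem 4).

The table lists the samples needed for error $\varepsilon$ on $[0,1]^n$, with $q$ at least logarithmic. All rows but the last concern uniform error over the squared-exponential class.

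| Setting | Samples |
|---|---|
| Existing error formula, balanced encoding | $\gtrsim\varepsilon^{-(2n+2)}$ |
| Existing error formula, any encoding | $\gtrsim\varepsilon^{-(2n+1)}$ |
| Balanced encoding, best inputs | $\asymp\varepsilon^{-(n+2)}\log\frac1\varepsilon$ |
| Best encoding, best inputs | $\asymp\varepsilon^{-(n+2)}\log\frac1\varepsilon\,/\min\{q,\varepsilon^{-1/2}\}$ |
| Any encoding, grid inputs | $\gtrsim\varepsilon^{-(n+2)}$ |
| Best encoding, grid inputs, root mean square, $C^2$ ball | $\asymp\varepsilon^{-(n+2)}/\min\{\sqrt q,\varepsilon^{-1/2}\}$ |

**Related work:** Reed et al. (2024) and Teutsch et al. (2026) sharpen error bounds for kernel regression, and Maran and Szepesvári (2026) treat misspecification. These works bound the error for a given kernel, whereas we optimize over all BT kernels.

Tan et al. (2021) prove a squared-error lower bound of order $N^{-2/(n+2)}$ for honest axis-aligned trees that average within leaves. They suggest sharing information along the tree, as in the hierarchical shrinkage of Agarwal et al. (2022). A BTGP shares information in this way, so their bound does not apply to it, and Theorem 3 shows by exactly how much it can do better. The closest lower bound that we know is that of Mahler (2026), for averages of ridge regressions on randomly grown trees with weights $2^{-\text{depth}}$. It concerns one law of trees and is not claimed to be attained.

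Like Mahler, we read the regression weights as absorption probabilities in an electrical network (see Lyons and Peres, 2016). Cutting a tree into light pieces is also standard (Frederickson, 1985). Our constructions use two classical facts: a Brownian prior interpolates linearly (Diaconis, 1988), and the discrete Legendre operator has an explicit spectrum.

Sec. 2 states the problem. Sec. 3 gives the regression results, and Sec. 4 applies them to verification. Sec. 5 revisits the example of Schön et al. All proofs are in the appendix.

## 2. Preliminaries and Problem Statement

Unless stated otherwise, $c,C>0$ and the constants in $\gtrsim$ and $\asymp$ may depend on $n,k,B,\sigma,\delta$, introduced below. They never depend on $\varepsilon$, $N$ or $q$.

**Dynamical systems:** Let $\mathbb X\subset\mathbb R^n$ be compact, and consider
$$x_{t+1}=f(x_t)+v_t,\qquad v_t\sim\mathcal N(0,\sigma^2I_n)\ \text{i.i.d.},$$
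with known $\sigma>0$. Each component of $f:\mathbb X\to\mathbb R^n$ has norm at most $B$ in the *reproducing kernel Hilbert space* (RKHS) $\mathcal H_k$ of a known continuous kernel $k$. The components are learned separately. Until Sec. 4, we therefore take $f$ to be scalar, with data $y_i=f(x_i)+v_i$, $i=1,\dots,N$.

**Binary-tree Gaussian processes:** An *encoding* of *precision* $q$ is a measurable map $\Psi:\mathbb X\to\{0,1\}^q$. Its *cells* are the nonempty sets $\Xi(s):=\Psi^{-1}(s)$. Given weights $w_j\ge0$ with $\sum_jw_j=1$, the BT kernel is
$$\hat k(x,x'):=\sum_{j=1}^qw_j\,\mathbf 1\big(\Psi(x)\text{ and }\Psi(x')\text{ agree in their first }j\text{ bits}\big).$$
Let $\hat K$ be its Gram matrix. The posterior mean is
$$\hat\mu(x)=a(x)^\top y,\qquad a(x):=(\hat K+\sigma^2I)^{-1}[\hat k(x_i,x)]_{i=1}^N .$$
We write $\Sigma:=\hat K(\hat K+\sigma^2I)^{-1}$. Appending bits of weight zero raises $q$ without changing $\hat\mu$.

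An encoding of $[0,1]^n$ is *balanced* if every prefix of length $j$ represents a set of volume $2^{-j}$. All the bit orders of Cohen et al. (2022) are balanced.

**Covering numbers:** Put $F(x):=Bk(\cdot,x)\in\mathcal H_k$ and $R:=\max_x\|F(x)\|$. Let $P(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $F(\mathbb X)$. Let $S(\varepsilon)$ be the least number of line segments whose closed $\varepsilon$-neighborhoods cover $F(\mathbb X)$.

**Problem statement:** A *setup* is a deterministic choice of inputs $x_1,\dots,x_N\in\mathbb X$ (repetitions allowed), an encoding and weights.

**Definition 1 (Accuracy).** Fix $\delta\in(0,1/4]$. A setup is *$\varepsilon$-accurate* if, for every $f$ with $\|f\|_{\mathcal H_k}\le B$,
$$\mathbb P\Big(\sup_{x\in\mathbb X}|\hat\mu(x)-f(x)|\le\varepsilon\Big)\ge1-\delta .$$

Any valid error formula that returns at most $\varepsilon$ on every cell implies this property. Lower bounds for accurate setups therefore apply to all such formulas.

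**Problem 1.** Determine the least size $N^*(\varepsilon,q)$ of an $\varepsilon$-accurate setup of precision $q$, and $N^*(\varepsilon):=\min_qN^*(\varepsilon,q)$.

## 3. Sample Complexity of Binary-Tree Gaussian Processes

We first construct an encoding that interpolates, and then show that no encoding does essentially more.

### 3.1 An Interpolating Encoding

Partition $\mathbb X$ into $m$ measurable sets, called *strips*. In each strip, choose two distinct *anchors* $x^-,x^+$ and measurable labels
$$t(x)\in\{\pm1/r,\pm2/r,\dots,\pm1\},\qquad t(x^\pm)=\pm1 .$$
Give each strip its own prefix of length $\ell\ge1$, where $2^\ell\ge m$. Encode a point by this prefix, followed by $1^i0^{r-i}$ if its label is $i/r$ and by $0^i1^{r-i}$ if its label is $-i/r$. The precision is $\ell+r$.

Take $J\ge\sigma^2$ samples at each anchor and put $\rho:=\sigma/\sqrt J$. Set
$$w_\ell=1-\rho,\qquad w_{\ell+1}=\dots=w_{\ell+r}=\rho/r,$$
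and let all other weights be zero.

**Proposition 1 (Closed-form error bound).** Suppose that $|f|\le R$ and that, on every strip,
$$\Big|f(x)-\tfrac{1-t(x)}2f(x^-)-\tfrac{1+t(x)}2f(x^+)\Big|\le\eta .$$
Then, with probability at least $1-\delta$,
$$\sup_x|\hat\mu(x)-f(x)|\le\eta+\frac\sigma{\sqrt J}\Big(3R+\sqrt{2\log(4m/\delta)}\Big).\tag{1}$$

The posterior is still constant on cells, but a strip of $2r$ cells needs data in only two of them.

### 3.2 Characterization by Segment Covers

**Theorem 1 (Optimal sample size).** There are absolute constants $c,C>0$ such that, for every continuous kernel $k$ and every $\varepsilon\in(0,1]$,
$$N^*(6\varepsilon)\le2S(\varepsilon)\left\lceil\frac{\sigma^2}{\varepsilon^2}\Big(3R+\sqrt{2\log(4S(\varepsilon)/\delta)}\Big)^2\right\rceil ,$$
and, whenever $S(4\varepsilon)\ge C$,
$$N^*(\varepsilon)\ge c\,\frac{\sigma^2}{\varepsilon^2}\,S(4\varepsilon)\log S(4\varepsilon).$$

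For the lower bound, we cut the tree at few nodes so that no prediction relies too heavily on the data in its own piece. A maximum principle then forces the features of each piece to lie near one segment. This holds however many cells the piece contains.

### 3.3 The Value of Precision

**Assumption 1.** $\mathbb X=[0,1]^n$, and $k$ is either a squared-exponential kernel or a Matérn kernel of smoothness $\nu>1$, $\nu\neq2$. We put $\kappa:=2$ in the first case, $\kappa:=\min\{\nu,2\}$ in the second, and $\theta:=1-1/\kappa$.

**Theorem 2 (Precision–data trade-off).** Under Assumption 1, for all small $\varepsilon$ and all $q\ge(n+1)\log_2(1/\varepsilon)$,
$$N^*(\varepsilon,q)\asymp\frac{\varepsilon^{-(n+2)}\log(1/\varepsilon)}{\min\{q,\varepsilon^{-\theta}\}}.\tag{2}$$
This order is attained with $O(\varepsilon^{-n})$ congruent cubic cells. If only balanced encodings are allowed, the least sample size is of order $\varepsilon^{-(n+2)}\log(1/\varepsilon)$ for all these $q$. Both lower bounds hold for every $q\ge1$.

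Thus precision replaces data in direct proportion until $q$ reaches $\varepsilon^{-\theta}$. This threshold is $\varepsilon^{-1/2}$ for the squared-exponential kernel and $\varepsilon^{-1/3}$ for the Matérn kernel with $\nu=3/2$.

We now compare with Theorem 2 of Schön et al. (2024). Its noise term $\varepsilon_1(s)$ is the minimum of two expressions. These are at least $\|a(s)\|\sqrt N$ and $\sigma^{-1}\hat\sigma(s)\sqrt{\operatorname{tr}\Sigma}$, respectively, where $\hat\sigma^2$ is the posterior variance.

**Corollary 1 (Cost of the existing formula).** Suppose a setup is $\varepsilon$-accurate and $\varepsilon_1(s)\le\varepsilon$ on every cell. If $S(4\varepsilon)\ge4$, then $N\gtrsim\varepsilon^{-2}S(4\varepsilon)^2$. Under Assumption 1 and for small $\varepsilon$, we have $N\gtrsim\varepsilon^{-(2n+2-2\theta)}$, and $N\gtrsim\varepsilon^{-(2n+2)}$ if the encoding is balanced.

### 3.4 Uniformly Spread Inputs

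The construction above concentrates its samples at the anchors. Suppose instead that the inputs are the *grid* of midpoints of $N=2^{jn}$ congruent subcubes of $[0,1]^n$. For uniform error, little can then be gained.

**Proposition 2 (Corner obstruction).** Under Assumption 1 and for small $\varepsilon$, every $\varepsilon$-accurate setup has at least $c\varepsilon^{-2}$ inputs within distance $C\varepsilon$ of the origin. For grid inputs, $N\gtrsim\varepsilon^{-(n+2)}$ at every precision.

In mean square, precision remains valuable, but follows a different law. Let $\mathcal C$ be the set of $C^2$ functions whose partial derivatives of orders $0,1,2$ are bounded by one in absolute value. For grid inputs, define
$$\mathrm{err}(N,q)^2:=\inf_{\Psi,w}\ \sup_{f\in\mathcal C}\ \frac1N\sum_{i=1}^N\mathbb E\big(\hat\mu(x_i)-f(x_i)\big)^2,$$
where the infimum is over BT kernels of precision $q$.

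**Theorem 3 (Square-root law).** For all large grids and all $q\ge\log_2N$,
$$\mathrm{err}(N,q)\asymp\max\Big\{(N\sqrt q)^{-1/(n+2)},\ N^{-2/(2n+3)}\Big\}.$$

**Remark 1.** The square root comes from a conservation law. The current through an edge of the tree equals the sum of the residuals below it, and each residual passes through only $q$ edges. As a result, each degree of freedom can serve only $O(\sqrt q)$ cells of diameter $\varepsilon$ when the data are spread evenly. In Proposition 1, it serves order $q$ cells, most of which contain no data.

## 4. Limits of the Verification Approach

We return to vector-valued $f$ and use one setup for all outputs. Assign to each cell an axis-parallel box $Q(s)\ni\hat\mu(s)$, by any rule that may use all the data. The IMC bounds the probability of a transition from $s$ to $s'$ by
$$\inf_{z\in Q(s)}\mathcal N\big(\Xi(s')\mid z,\sigma^2I\big)\quad\text{and}\quad\sup_{z\in Q(s)}\mathcal N\big(\Xi(s')\mid z,\sigma^2I\big).$$
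Schön et al. write the posterior variance in this formula. We use the process-noise variance, so that the intervals contain the true transition probabilities whenever $f(x)\in Q(\Psi(x))$ for all $x$.

A row of transition probabilities is *admissible* if it respects these bounds and sums to at most one. The missing mass leaves $\mathbb X$, which counts as failure. For a target $\mathcal T$, let $V_{\min}$ be the least probability of eventually reaching a cell contained in $\mathcal T$. Let $V_{\max}$ be the greatest probability of eventually reaching a cell that meets $\mathcal T$.

**Definition 2 (Verification accuracy).** A setup *verifies to within $\varepsilon$* if some rule for the boxes ensures the following, for every $f$ as in Sec. 2, with probability at least $1-\delta$:

1. $f(x)\in Q(\Psi(x))$ for all $x\in\mathbb X$;
2. $V_{\max}-V_{\min}\le\varepsilon$ on every cell, for both targets $\{x\in\mathbb X:x^{(1)}<\frac12\}$ and $\{x\in\mathbb X:x^{(1)}\ge\frac12\}$, where $x^{(1)}$ is the first coordinate.

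**Theorem 4 (Optimal reachability bounds).** Under the hypotheses of Theorem 2, the least size of a setup of precision $q$ that verifies to within $\varepsilon$ has the order in (2). This order is attained by an IMC on $O(\varepsilon^{-n})$ cubes, whose gap is at most $\varepsilon$ for every target that is a union of cells.

## 5. Case Study

The example of Schön et al. (2024) has $\mathbb X=[-10,10]^2$ and
$$f(x)=\Big(\tfrac12x^{(1)}+\tfrac14\sin x^{(2)},\ \tfrac12x^{(2)}+\tfrac14\sin x^{(1)}\Big).$$
Take square cells of side $h$ and horizontal strips of $2r$ cells, with anchors at the centers of the end cells. Bounds on the first two derivatives of $f$ give (1) for each output, with $R=21/4$ and $\eta=5h/8+r^2h^2/8$.

For $h=20/4096$ and $r=16$, we obtain $\eta<0.0039$ with $q=35$ and $2^{20}$ sampling sites. Sampling the center of every cell has discretization error $3h/8$, and would need about $3.7$ times as many sites for the same $\eta$.

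The preceding lower bounds concern the worst $f$ in a class. A limit persists even for a setup tailored to one system.

**Proposition 3 (A single system).** Let $n\ge2$, and let $f:\mathbb X\to\mathbb R^n$ be continuous, with an image that has an interior point. Allow common inputs, a common encoding and separate weights for each output, all chosen with knowledge of $f$ but not of the noise. For small $\varepsilon$, the least $N$ that gives uniform error at most $\varepsilon$ in all outputs with probability at least $1-\delta$ is of order $\varepsilon^{-(n+1)}\log(1/\varepsilon)$. The constants depend on $f$.

The Jacobian determinant of the example is at least $3/16$. Even a tailored setup therefore needs order $\varepsilon^{-3}\log(1/\varepsilon)$ samples for it.

## 6. Conclusion

A BTGP can interpolate along segments in feature space, and up to constants it can do no more. This determines its optimal sample size and, for the kernels of Assumption 1, how much data its precision can replace in regression and verification. Our lower bounds concern the posterior mean of a single BT kernel. They do not cover other estimators, adaptive sampling, or encodings and weights fitted to the same outputs that are used for regression.

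## Appendix A. Proof of Proposition 1

Different strips are uncorrelated under $\hat k$, so consider one strip. The samples at each anchor act as one observation $\bar y^\pm$ with noise variance $\rho^2$. The Gram matrix of the anchors has diagonal entries $1$ and off-diagonal entries $1-\rho$. A point with label $t$ has covariance $1-\rho+\rho|t|$ with the anchor on its side, and $1-\rho$ with the other.

Diagonalizing in the basis $(1,\pm1)$ gives
$$\hat\mu(x)=A_1\frac{\bar y^++\bar y^-}2+A_2\,t\,\frac{\bar y^+-\bar y^-}2,\qquad A_1=\frac{2-2\rho+\rho|t|}{2-\rho+\rho^2},\quad A_2=\frac1{1+\rho}.$$
Since $\rho\le1$, both factors lie in $[0,1]$, with $1-A_1\le2\rho$ and $1-A_2\le\rho$. The noise-free error is thus at most $\eta+3\rho R$.

If $\bar v^\pm$ are the averaged noises, their contribution is at most
$$\tfrac12|\bar v^++\bar v^-|+\tfrac12|\bar v^+-\bar v^-|=\max\{|\bar v^+|,|\bar v^-|\}.$$
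A Gaussian tail bound and a union bound over the $2m$ anchors give (1). $\square$

The bound also holds for a strip consisting of a single point sampled $J$ times, since then $\hat\mu=\bar y/(1+\rho^2)$.

## Appendix B. Cutting the Tree

Define
$$\alpha:=\max_x\|a(x)\|,\qquad\beta:=\sup_x\Big\|\sum_ia_i(x)F(x_i)-F(x)\Big\|,\qquad\gamma:=\mathbb E\max_x|a(x)^\top v|,$$
where $v=[v_i]_{i=1}^N$. Note that $\sigma^2\alpha^2\le\frac\pi2\gamma^2$.

**Lemma 1.** An $\varepsilon$-accurate setup has $\beta\le\varepsilon$ and $\gamma\le2\varepsilon$.

*Proof.* The number $\beta$ is the supremum of the noise-free error over $x$ and $\|f\|\le B$. If this error exceeded $\varepsilon$ for some $x$ and $f$, the total error would exceed $\varepsilon$ with probability at least $1/2$.

Taking $f=0$ shows that $\max_x|a(x)^\top v|\le\varepsilon$ with probability at least $3/4$. Hence $\sigma\alpha\le\varepsilon$, and the maximum has a median at most $\varepsilon$. By the Gaussian Poincaré inequality, its standard deviation is at most $\sigma\alpha$. Mean and median differ by at most one standard deviation. $\square$

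**Positive weights.** The finitely many vectors $a(x)$ depend continuously on $w$. In all lower bounds, we may therefore perturb $w$ to be positive. For an $\varepsilon$-accurate setup, we retain $3\beta\le4\varepsilon$ and $\gamma\le3\varepsilon$. In the rest of this appendix, $F$ may be any bounded map into a Hilbert space.

**The network.** The *nodes* are the strings of length at most $q$. Write $\varnothing$ for the root, $u^-$ for the parent of $u$, and $s_i:=\Psi(x_i)$. For functions on the nodes that vanish at the root, put
$$\mathcal E(g,g'):=\sum_{u\ne\varnothing}\frac{\sigma^2}{w_{|u|}}\big\langle g(u)-g(u^-),\,g'(u)-g'(u^-)\big\rangle,\qquad\mathcal E(g):=\mathcal E(g,g).$$
The BT prior has independent increments of variance $w_{|u|}$ along the edges. So the posterior mean extends to all nodes as the minimizer of $\mathcal E(g)+\sum_i|g(s_i)-y_i|^2$. This defines $a(u)$ for every node. The function $M(u):=\sum_ia_i(u)F(x_i)$ satisfies the normal equations
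$$\mathcal E(M,g)=\sum_i\big\langle F(x_i)-M(s_i),\,g(s_i)\big\rangle\quad\text{whenever }g(\varnothing)=0.\tag{3}$$

Give the edge above $u$ conductance $\sigma^2/w_{|u|}$. For each sample, attach a *terminal* $i$ to $s_i$ with conductance $1$. The normal equations say that the posterior mean is harmonic on this network, with boundary values $0$ at the root and $y_i$ at terminal $i$. Hence $a_i(u)$ is the probability that the network's random walk from $u$, stopped at the root and the terminals, ends at $i$. In particular,
$$a_i(u)\ge0,\qquad\sum_ia_i(u)\le1,\qquad a_i(u)\le a_i(s_i)=\Sigma_{ii}.\tag{4}$$
The last inequality holds because the walk must pass through $s_i$ to reach $i$.

For a set of nodes $Z\ni\varnothing$, let $a_i^Z(u)$ be the same probability when the walk is also stopped on $Z$. Call the components of the tree with $Z$ removed its *pieces*. Then $0\le a_i^Z\le a_i$, and $a_i^Z(u)=0$ unless $u$ and $s_i$ lie in the same piece.

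**Lemma 2.** Place masses $\lambda_i\ge0$ at the leaves $s_i$, and let $\tau>0$. There is a set $Z\ni\varnothing$ with $|Z|\le1+\sum_i\lambda_i/\tau$ whose pieces all have mass at most $\tau$.

*Proof.* Repeatedly pick a deepest node whose remaining subtree has mass above $\tau$, put it in $Z$, and delete that subtree. Each step removes mass above $\tau$ and creates only pieces of mass at most $\tau$. Finally, add the root. $\square$

**The skeleton.** Let $\bar Z$ be the closure of $Z$ under lowest common ancestors, so that $|\bar Z|\le2|Z|$. The *skeleton* consists of $Z$ and its ancestors, and has at most $q|Z|$ nodes. The nodes of $\bar Z$ divide it into at most $2|Z|$ paths, called *links*, which meet only at their endpoints. If $Z=\{\varnothing\}$, the root is a trivial link.

Let $\pi(u)$ be the skeleton node nearest to $u$. Define $H:=M$ on $\bar Z$, interpolate along each link linearly in cumulative resistance, and put $H:=H\circ\pi$ off the skeleton. Then $H$ is harmonic on the tree outside $\bar Z$, and its values lie on at most $2|Z|$ segments.

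Call $Z$ a *screen* if $\sum_ia_i^Z(\Psi(x))\le2/3$ for all $x\in\mathbb X$. Supersets of screens are screens. Let $\zeta$ be the least size of a screen.

**Lemma 3.** For every screen, $\|F(x)-H(\Psi(x))\|\le3\beta$ for all $x$. Consequently, $S(3\beta)\le2\zeta$ and $P(3\beta)\le q\zeta$.

*Proof.* At terminal $i$, give $M$ the value $F(x_i)$ and $H$ the value $H(s_i)$. Both functions are then harmonic for the network at the nodes outside $\bar Z$, and they agree on $\bar Z$. Therefore
$$M(u)-H(u)=\sum_ia_i^{\bar Z}(u)\big(F(x_i)-H(s_i)\big).$$
The finite number $D:=\sup_x\|F(x)-H(\Psi(x))\|$ thus satisfies $D\le\beta+\frac23D$. $\square$

**Lemma 4.** We have $\zeta\le1+\frac32\operatorname{tr}\Sigma$ and $\zeta\le1+\frac94N\alpha^2$. Moreover, there are absolute constants $c,C$ such that $\zeta\ge C$ implies $N\gamma^2\ge c\,\sigma^2\zeta\log\zeta$.

*Proof.* For the first bound, apply Lemma 2 with $\lambda_i=\Sigma_{ii}$ and $\tau=2/3$, and use (4). For the second, take unit masses and $\tau=4/(9\alpha^2)$, and use Cauchy–Schwarz.

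For the third, fix $t>0$. Apply Lemma 2 with unit masses and $\tau=t\sigma^2/\gamma^2$ to obtain $Z_1$. Call a piece *heavy* if it contains some $\Psi(x)$ for which $a(x)$ puts weight above $2/3$ on the samples of that piece. Let $L$ be the number of heavy pieces, and choose one such $x$ for each.

If $x,x'$ are chosen for different pieces, then by (4) their total weights on the piece of $x$ differ by more than $1/3$. That piece has at most $\tau$ samples, so $\|a(x)-a(x')\|\ge1/(3\sqrt\tau)$.

Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1) states that $L$ centered jointly Gaussian variables at mutual $L^2$-distances at least $d$ have expected maximum at least $cd\sqrt{\log L}$. Applied to the variables $a(x)^\top v$, it gives $L\le e^{C_0t}$ for an absolute constant $C_0$.

Apply Lemma 2 again, with unit masses only on the at most $L\tau$ samples in heavy pieces, and with threshold $4/(9\alpha^2)$. Call the result $Z_2$. Then $Z_1\cup Z_2$ is a screen, by Cauchy–Schwarz inside heavy pieces and by definition elsewhere. Hence
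$$\zeta\le1+\frac{N\gamma^2}{t\sigma^2}+4te^{C_0t}.$$
Take $t=\log\zeta/(2C_0)$. For large $\zeta$, the first and last terms sum to at most $\zeta/2$, and the claim follows. $\square$

## Appendix C. Proof of Theorem 1

By Lemmas 1 and 3, $\zeta\ge S(4\varepsilon)/2$. Lemma 4 then gives the lower bound.

For the upper bound, take a cover by $S(\varepsilon)$ segments. Assign each $x$ to the first segment within distance $\varepsilon$ of $F(x)$. The nonempty classes are the strips, and single-point strips are covered by Appendix A.

On any other strip, let $\xi(x)$ be the arclength coordinate of the point of the segment nearest to $F(x)$. Choose distinct anchors with
$$\xi(x^-)\le\inf\xi+2\varepsilon,\qquad\xi(x^+)\ge\sup\xi-2\varepsilon .$$
If $\sup\xi-\inf\xi\le2\varepsilon$, any two points will do. Otherwise, points within $\varepsilon$ of the two extremes are distinct.

Every $F(x)$ of the strip is now within $4\varepsilon$ of the chord $[F(x^-),F(x^+)]$. Rounding its position on the chord to a label costs at most $R/r$. With $r\ge R/\varepsilon$, the reproducing property gives $\eta\le5\varepsilon$ for all $\|f\|\le B$. Let $J$ be the ceiling in the statement. Then $J\ge\sigma^2$, and the last term of (1) is at most $\varepsilon$. $\square$

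## Appendix D. Proofs of Theorem 2, Corollary 1 and Proposition 2

**Lemma 5.** Under Assumption 1, for $x,x'\in\mathbb X$, $t\in[0,1]$ and small $\varepsilon$:

- (a) $\|F(x)-F(x')\|\asymp\|x-x'\|$.
- (b) $\|F((1-t)x+tx')-(1-t)F(x)-tF(x')\|\le C\|x-x'\|^\kappa$.
- (c) The part of $F(\mathbb X)$ within $\varepsilon$ of any line is covered by $C\varepsilon^{-\theta}$ balls of radius $2\varepsilon$.

Consequently, $P(\varepsilon)\gtrsim\varepsilon^{-n}$ and $S(\varepsilon)\gtrsim\varepsilon^{-(n-\theta)}$.

*Proof.* The map $F$ is isometric to $x\mapsto Be^{\mathrm i\omega\cdot x}$ in $L^2$ of the spectral measure of $k$. The spectral density is Gaussian or comparable to $(1+\|\omega\|)^{-2\nu-n}$. It has a finite second moment and is bounded below near zero, which gives (a). The integral of $\|\omega\|^2\min\{\|\omega\|^2d^2,4\}$ against it is $O(d^{2\kappa-2})$. So the derivative of $F$ is Hölder continuous of order $\kappa-1$, which gives (b).

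For (c), it suffices to show that the projections onto the line lie in two intervals of length $C\varepsilon^{1/\kappa}$.

Suppose $\kappa=2$. The set $F(\mathbb X)$ lies on the sphere of radius $R$. Parametrize the line by arclength $\xi$ from its point nearest the origin. For points of the line within $\varepsilon$ of the sphere, $\xi^2$ ranges over an interval of length at most $4R\varepsilon$. So $\xi$ lies in two intervals of length at most $2\sqrt{R\varepsilon}$.

Suppose $\kappa=\nu<2$. Then $\mathcal H_k$ is the restriction to $\mathbb X$ of the Sobolev space of order $\nu+n/2$. Take three points at mutual distances at least $d$ whose features are within $\varepsilon$ of the line. One of these features is within $2\varepsilon$ of a convex combination of the other two. A smooth bump of height one and radius $d$ at the corresponding point vanishes at the other two and has norm $O(d^{-\nu})$. The reproducing property gives $1\le Cd^{-\nu}\varepsilon$. Thus all points with features within $\varepsilon$ of the line lie in two balls of radius $C\varepsilon^{1/\nu}$, and (a) completes the proof of (c).

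The bound on $P$ follows from (a) by volume. The bound on $S$ follows from $P(2\varepsilon)\le C\varepsilon^{-\theta}S(\varepsilon)$. $\square$

**Lower bounds of Theorem 2.** Lemmas 3 and 5 give
$$\zeta\gtrsim\varepsilon^{-n}/\min\{q,\varepsilon^{-\theta}\}.$$
This is at least $\varepsilon^{-1/2}$, so $\log\zeta\gtrsim\log(1/\varepsilon)$. Lemma 4 gives the lower bound in (2).

For a balanced encoding, take a smallest screen and the least $j$ with $2^j>\zeta$. If $j\le q$, some node of depth $j$ is off the skeleton, and $H$ is constant on its subtree. If $j>q$, take any leaf. In both cases, $H\circ\Psi$ is constant on a set of volume at least $1/(2\zeta)$. By Lemmas 3 and 5(a), this set has diameter $O(\varepsilon)$. Hence $\zeta\gtrsim\varepsilon^{-n}$, and Lemma 4 applies again.

**Upper bounds of Theorem 2.** Put $r:=\lfloor\min\{q/(2n+2),\varepsilon^{-\theta}\}\rfloor$. For a small constant $c_1$, choose $h\in[c_1\varepsilon/2,c_1\varepsilon]$ such that $1/h$ is a multiple of $2r$. Divide $\mathbb X$ into half-open cubes of side $h$, closed at the boundary of $\mathbb X$. Form strips of $2r$ consecutive cubes along the first axis. Label the cubes of each strip in increasing order, and take the centers of the end cubes as anchors.

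The point $\frac{1-t}2x^-+\frac{1+t}2x^+$ lies in the cube with label $t$. By Lemma 5(a,b),
$$\eta\le C\big(h+(rh)^\kappa\big)\le\varepsilon/2$$
if $c_1$ is small enough. There are $m=h^{-n}/(2r)$ strips, so $\ell\le n\log_2(1/\varepsilon)+C$ suffices, and $\ell+r\le q$ for small $\varepsilon$. Proposition 1 with $J\asymp\varepsilon^{-2}\log(1/\varepsilon)$ gives accuracy $\varepsilon$, and $N=2mJ$ has the order in (2).

With $r=1$, $1/h$ a power of two and $\ell=\log_2m$, the encoding is balanced. Further bits of weight zero can keep halving the cells. $\square$

**Proof of Corollary 1.** The posterior variance is the variance of the prediction error under the prior. This includes the independent noise contribution, so $\hat\sigma(s)\ge\sigma\|a(s)\|$. Also, $\operatorname{tr}\Sigma\le N$. The hypothesis therefore gives $\alpha^2\operatorname{tr}\Sigma\le\varepsilon^2$, and at most $2\varepsilon^2$ after the weights are made positive.

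Multiplying the first two bounds of Lemma 4 yields
$$(\zeta-1)^2\le\tfrac{27}8N\alpha^2\operatorname{tr}\Sigma\le7N\varepsilon^2 .$$
It remains to insert $\zeta\ge S(4\varepsilon)/2$, $\zeta\gtrsim\varepsilon^{-(n-\theta)}$ or $\zeta\gtrsim\varepsilon^{-n}$, as appropriate. $\square$

**Proof of Proposition 2.** There is $g\in\mathcal H_k$ with $g(0)=0$ and $g(x)\ge\|x\|$ on $\mathbb X$. For a Matérn kernel, take $\sum_dx^{(d)}$. For a squared-exponential kernel, take a multiple of $k(x,0)\sum_dx^{(d)}$, which is a combination of first derivatives of the kernel.

By (4) and $\beta\le2\varepsilon$, we get $\sum_ia_i(0)\|x_i\|\le C_1\varepsilon$. Since $\|F\|\equiv R$, we also get $\sum_ia_i(0)\ge1-\beta/R\ge3/4$. Thus the inputs within $4C_1\varepsilon$ of the origin carry weight at least $1/2$. By Cauchy–Schwarz, there are at least $1/(4\alpha^2)\gtrsim\varepsilon^{-2}$ of them. A grid has at most $(C\varepsilon N^{1/n}+1)^n$ such points. $\square$

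## Appendix E. Proof of Theorem 3

### E.1 Lower Bound

Consider a BT kernel with positive weights and worst-case mean-square error at most $\varepsilon^2$. We may assume that $\varepsilon$ is small. We may also assume $\varepsilon\ge N^{-1/n}$, because $N^{-1/n}$ is of smaller order than the claimed bound.

Use Appendix B with
$$F(x):=(2n)^{-1/2}\big(\cos x^{(d)},\sin x^{(d)}\big)_{d=1}^n .$$
This map is bi-Lipschitz and takes values on a sphere. So Lemma 5(a,c) hold for it with $\theta=1/2$. Put $e_i:=F(x_i)-M(s_i)$. The sines, the cosines and the zero function belong to $\mathcal C$, so
$$\sum_i\|e_i\|^2\le N\varepsilon^2,\qquad\sigma^2\sum_i\|a(x_i)\|^2\le N\varepsilon^2 .$$

**A Poincaré inequality.** Apply Lemma 2 with $\lambda_i=\|a(x_i)\|^2$ and $\tau=1/4$. This gives
$$|Z|\le1+4N\varepsilon^2/\sigma^2.\tag{5}$$
The matrix $A:=[a_j^Z(s_i)]_{i,j}$ is block diagonal over the pieces. Each block has Frobenius norm at most $1/2$, so $\|A\|\le1/2$. We claim that
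$$\sum_i\|g(s_i)\|^2\le\mathcal E(g)\quad\text{whenever }g\text{ vanishes on }Z.\tag{6}$$

It suffices to treat scalar $g$. Let $g$ maximize the ratio of the left side to the right side, and suppose the maximum $\Lambda$ is positive. Then $\Lambda\,\mathcal E(g,g')=\sum_ig(s_i)g'(s_i)$ for all $g'$ vanishing on $Z$. So $g$ is harmonic on the network, with boundary values $0$ on $Z$ and $y_i:=(1+1/\Lambda)g(s_i)$ at the terminals. Thus $Ay=\frac\Lambda{1+\Lambda}y$, which forces $\Lambda\le1$.

**Three test functions.** Let $g_1:=M-H$ and $g_2:=M-M\circ\pi$. Both vanish on $\bar Z$. We have $\mathcal E(H,g_1)=0$, because $H$ is harmonic outside $\bar Z$. We have $\mathcal E(M\circ\pi,g_2)=0$, because one of the two functions is constant across each edge. For $g\in\{g_1,g_2\}$, (6) and (3) now give
$$\sum_i\|g(s_i)\|^2\le\mathcal E(g)=\mathcal E(M,g)=\sum_i\langle e_i,g(s_i)\rangle .$$
By Cauchy–Schwarz, $\sum_i\|g(s_i)\|^2\le N\varepsilon^2$.

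Next, give the edge above $u$ the length $\min\{\|M(u)-M(u^-)\|,\varepsilon\}$. Let $g_3(u)$ be the resulting distance from $u$ to $Z$. Testing (3) with the indicator of the subtree of $u$ gives
$$\frac{\sigma^2}{w_{|u|}}\big(M(u)-M(u^-)\big)=\sum_{i:\ u\text{ is a prefix of }s_i}e_i .$$
Each $s_i$ has $q$ nonempty prefixes. Therefore
$$\sum_ig_3(s_i)^2\le\mathcal E(g_3)\le\varepsilon\sum_{u\neq\varnothing}\frac{\sigma^2}{w_{|u|}}\|M(u)-M(u^-)\|\le\varepsilon q\sum_i\|e_i\|\le qN\varepsilon^2 .$$

**Counting.** By Markov's inequality, at least $5N/9$ samples satisfy
$$\|e_i\|,\ \|g_1(s_i)\|,\ \|g_2(s_i)\|\le3\varepsilon,\qquad g_3(s_i)\le3\varepsilon\sqrt q .$$
We cover the features of these samples in two ways.

First, each is within $6\varepsilon$ of $H(s_i)$, and hence of one of $2|Z|$ segments. By Lemma 5(c), they are covered by $C|Z|\varepsilon^{-1/2}$ balls of radius $12\varepsilon$.

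Second, each is within $6\varepsilon$ of $M(\pi(s_i))$. A path from $s_i$ to $Z$ passes through $\pi(s_i)$ and then reaches an endpoint of its link. So $\pi(s_i)$ is within distance $3\varepsilon\sqrt q$ of such an endpoint. For each link and each of its endpoints, group the nodes of the link by $\lfloor\text{distance to the endpoint}/\varepsilon\rfloor$. Two nodes in one group are at distance less than $\varepsilon$. No edge length between them is then truncated, so their values of $M$ differ by less than $\varepsilon$. The features are thus covered by $4|Z|(3\sqrt q+1)$ balls of radius $7\varepsilon$.

A ball of radius $12\varepsilon$ contains the features of $O(N\varepsilon^n)$ grid points. Hence
$$|Z|\gtrsim\varepsilon^{-n}/\min\{\sqrt q,\varepsilon^{-1/2}\}.$$
In particular $|Z|\ge2$ for small $\varepsilon$, and (5) gives $N\gtrsim\varepsilon^{-(n+2)}/\min\{\sqrt q,\varepsilon^{-1/2}\}$. This is the claimed lower bound.

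### E.2 Upper Bound

Let $\varepsilon$ be the maximum in the theorem, and choose a power of two $h\in(\varepsilon/2,\varepsilon]$. Divide $\mathbb X$ into cubes of side $h$. Each contains $J:=Nh^n\gtrsim h^{-3/2}$ grid points, and $J$ is a power of two.

Put $\ell:=n\log_2(1/h)$. Since $\ell\le\frac{2n}{2n+3}\log_2N+n$, we have $q-\ell\gtrsim q$. Let $r$ be the largest power of two with $r\le q-\ell$ and $2r\le1/h$. Put $p:=2r\asymp\min\{q,1/h\}$ and $\lambda:=\sigma^2/J$.

**The kernel.** Form labeled strips of $p$ cubes as in Appendix D. Number the samples in each cube by strings of $\log_2J$ bits, and let $z$ be this string followed by zeros. After the prefix of its strip, encode a sample by the first $r$ bits of $1^i0z$ if its label is $i/r$, and of $0^i1z$ if its label is $-i/r$. The encoding of other points does not affect the error. Set
$$w_{\ell+1}=\frac\lambda r,\qquad w_{\ell+i}=\frac{\lambda p}{r^2-(i-1)^2}\le\frac{2\lambda}{r-i+1}\quad(2\le i\le r).$$
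These weights sum to some $\rho\le C\lambda\log p$, and $\rho\le1/2$ for large $N$. Put $w_\ell=1-\rho$, and let all other weights be zero.

Strips are uncorrelated, so consider one. Its Gram matrix is $\hat K=UGU^\top+D$. Here $U$ is the incidence matrix of samples and cubes, and $G$ is the prior covariance of the $p$ nodes $0^r,\dots,0,1,\dots,1^r$ below the prefix. The matrix $D$ is block diagonal over the cubes and collects the remaining levels.

**The remainder $D$.** For a cube with label $\pm i/r$, put $b:=r-i$. Its block is $\sum_{t=0}^{b-1}w_{\ell+i+1+t}E_t$, where the $0$–$1$ matrix $E_t$ records agreement in the first $t$ bits of $z$. We have
$$\|E_t\|_F\le J2^{-t/2}+\sqrt J,\qquad w_{\ell+i+1+t}\le\frac{2\lambda}{b-t}\le\frac{2\lambda(1+t)}b .$$
So the block vanishes if $b=0$, and otherwise has Frobenius norm at most $C/b+\rho\sqrt J$. Since $J\gtrsim p^{3/2}$,
$$\|D\|_F^2\le C\big(1+p\log^2p/J\big)\le C.\tag{7}$$

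**The main term.** From the independent increments of the prior,
$$\lambda G^{-1}=\Delta/p+\lambda\chi\,\mathbf e\mathbf e^\top,\qquad g^\top\Delta g:=\sum_{j=1}^{p-1}j(p-j)(g_{j+1}-g_j)^2 .$$
Here $\mathbf e$ averages the two middle coordinates, and $\chi:=(1-\rho+w_{\ell+1}/2)^{-1}\le2$. The operator $\Delta$ maps the monomial $j^d$ to $d(d+1)j^d$ plus terms of lower degree. Its eigenvalues are therefore $d(d+1)$, $0\le d<p$.

Let $\Sigma_0$ be the matrix $\Sigma$ with $D$ omitted. It averages over each cube and then applies $(I+\lambda G^{-1})^{-1}$. Hence
$$\|\Sigma_0\|_F^2\le\operatorname{tr}\Sigma_0\le\sum_{d\ge0}(1+d^2/p)^{-1}\le3\sqrt p .$$

For $f\in\mathcal C$, let $\mathbf f$ list its values at the samples and $g$ its values at the cube centers. The entries of $\mathbf f-Ug$ are $O(h)$. The entries of $\Delta g$ are $O(ph+p^2h^2)=O(ph)$, and $\lambda=O(h)$. Consequently,
$$\|(I-\Sigma_0)\mathbf f\|\le\|\mathbf f-Ug\|+\sqrt J\,\|\lambda G^{-1}g\|\le Ch\sqrt{pJ}.$$

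**Conclusion.** The resolvent identity gives
$$I-\Sigma=\big(I-(\hat K+\sigma^2I)^{-1}D\big)(I-\Sigma_0).$$
With (7), this yields $\|(I-\Sigma)\mathbf f\|\le Ch\sqrt{pJ}$ and $\|\Sigma\|_F\le\|\Sigma_0\|_F+C$. The mean-square error on the strip is thus at most $Ch^2+C/(J\sqrt p)$. By the definition of $\varepsilon$,
$$J\varepsilon^2\asymp N\varepsilon^{n+2}\ge\max\{q^{-1/2},\varepsilon^{1/2}\}\gtrsim p^{-1/2}.$$
So the mean-square error is $O(\varepsilon^2)$. $\square$

## Appendix F. Proof of Theorem 4

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$.

**Upper bound.** Use the setup of Theorem 2 with accuracy $\varepsilon':=c\varepsilon$ and failure probability $\delta/n$. It still fits in $q$ bits for small $\varepsilon$. Put $Q(s):=\hat\mu(s)+[-\varepsilon',\varepsilon']^n$. The first condition of Definition 2 follows by a union bound.

The widths of the intervals in any row sum to at most
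$$\int\sup_{z,z'\in Q(s)}|\varphi(y-z)-\varphi(y-z')|\,dy\le C\varepsilon'.$$
Any two admissible rows at $s$ therefore differ by at most $C\varepsilon'$ in $\ell^1$. Each has total mass at most $p_0+C\varepsilon'$, where $p_0:=\max_z\mathcal N(\mathbb X\mid z,\sigma^2I)<1$. For a target that is a union of cells, the Bellman equations give
$$\|V_{\max}-V_{\min}\|_\infty\le C\varepsilon'+(p_0+C\varepsilon')\,\|V_{\max}-V_{\min}\|_\infty .$$
So the gap is at most $\varepsilon$ if $c$ is small. Both targets of Definition 2 are unions of cells, because $1/h$ is even.

**Lower bound.** Consider $f=(f_1,0,\dots,0)$ with $\|f_1\|_{\mathcal H_k}\le Bb/R$, for a small constant $b\le R$. Then $|f_1|\le b$. Work on the event in Definition 2. Fix $x\in\mathbb X$, and let $\mathcal T$ be the target that does not contain $x$. Let $V(y)$ be the true reachability probability from $y$, and put
$$W(z):=\int_{\mathbb X}V(y)\varphi(y-z)\,dy .$$

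Change $f$ at the single point $x$ to any $z\in Q(\Psi(x))$. The modified system almost surely never returns to $x$, so its reachability probability from $x$ is $W(z)$. At each step, the conditional law of its next cell is an admissible row. Hence $W(z)$ lies between $V_{\min}(\Psi(x))$ and $V_{\max}(\Psi(x))$, and $W$ varies by at most $\varepsilon$ over $Q(\Psi(x))$.

For $z=(z_1,0,\dots,0)$ with $|z_1|\le2b$ and $b$ small enough,
$$\partial_1W(z)=\sigma^{-2}\!\int_{\mathbb X}V(y)\,(y^{(1)}-z_1)\,\varphi(y-z)\,dy\ \ge\ \sigma^{-2}\Big(\int_{\mathcal T}y^{(1)}\varphi(y-z)\,dy-2b\Big)\ \ge\ c .$$
The box contains $f(x)$ and $\hat\mu(x)$, so it contains the segment from $f(x)$ to $(\hat\mu_1(x),0,\dots,0)$. Therefore
$$\varepsilon\ge c\min\{|\hat\mu_1(x)-f_1(x)|,\ b\}.$$
This holds for every $x$. For small $\varepsilon$, the setup is thus $C\varepsilon$-accurate on the ball of radius $Bb/R$, and the lower bound of Theorem 2 applies. $\square$

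## Appendix G. Proof of Proposition 3

**Lower bound.** Apply Appendix B to each output $d$, with $F=f_d$ and the weights of that output. As in Lemma 1, the noise-free error is at most $\varepsilon$. The noise is then uniformly at most $2\varepsilon$ with probability at least $3/4$. After making the weights positive, we have $3\beta_d\le4\varepsilon$ and $\gamma_d\le5\varepsilon$.

Let $Z$ be the union of $n$ smallest screens, one for each output. It is a screen for every output. By Lemma 3, $f(x)$ is within $4\varepsilon$ of $(H_1,\dots,H_n)(\Psi(x))$ in each coordinate. Along a link, each $H_d$ is monotone and, by (4), bounded by $\max|f_d|$ in absolute value. The values on one link thus lie on a polygonal curve of bounded length. Hence
$$\operatorname{vol}f(\mathbb X)\le C|Z|\varepsilon^{n-1}.$$
Some output therefore has $\zeta\gtrsim\varepsilon^{-(n-1)}$, and Lemma 4 gives $N\gtrsim\varepsilon^{-(n+1)}\log(1/\varepsilon)$.

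**Upper bound.** The bounded set $f(\mathbb X)$ lies within $\varepsilon/6$ of $O(\varepsilon^{-(n-1)})$ parallel segments. Apply the construction of Appendix C with $F=f$, and take a union bound over the outputs. $\square$
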